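# M.I.P. OF A LIFTED NEWTON METHOD FOR GALERKIN DISCRETIZATIONS OF SINGULAR ANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The mesh independence principle (M.I.P.) is extended from simple solutions to solutions of any finite multiplicity. The equation is assumed analytic, with a derivative that is a compact perturbation of a Galerkin-stable operator. We lift it to a square system in which the multiple solution becomes simple, and the lifting commutes with discretization. On all fine meshes, from a fixed ball of starting points, Newton's method for the lifted system converges quadratically. Its limit encodes all the real and complex discrete solutions into which the multiple solution splits.

For analytic compact perturbations of the identity, no hypothesis on the solutions is needed. Let $d$ be the largest complex dimension of the solution set at a real solution in a given bounded set. Given finitely many starting data depending only on the continuous problem, all discrete solutions in that set are approximated with residual $\varepsilon$ by $O(\log\log(1/\varepsilon))$ Newton steps if $d=0$, and by $O(\log^d(1/\varepsilon))$ steps if $d\ge1$, uniformly on fine meshes. In the worst case, no deterministic algorithm using derivatives of bounded order improves the second bound.

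Key words: Newton's method, Galerkin discretization, mesh independence, multiple solution, bifurcation.

AMS (MOS): 65J15, 65N30, 65P30, 65Y20

## 1. Introduction.

Let $H$ be a real separable Hilbert space, and consider

$$F(u,t)=0, \tag{1.1}$$

where $F$ is a real analytic map from an open subset of $H\times\mathbb R^k$ into $H$. The parameter $t$ may be absent. Locally $F$ has a bounded holomorphic extension, and we keep the same letters for all complexifications. We write $F'$ for the derivative in $u$.

Let $S_h$, $h>0$, be finite dimensional subspaces whose orthogonal projections $P_h$ tend strongly to $I$ as $h\to0$. Put $S_0=H$. The Galerkin equations are

$$F_h(u,t):=P_hF(u,t)=0,\qquad u\in S_h. \tag{1.2}$$

When rates are wanted, we assume that for a Banach space $W$ continuously embedded in $H$,

$$\|u-P_hu\|\le Ch^\alpha\|u\|_W. \tag{1.3}$$

The M.I.P. of Allgower, Böhmer, Potra and Rheinboldt [2] says that, for a given tolerance and fine meshes, the Newton iteration counts for an equation and its discretizations differ by at most one. Adam [1] formulated it for (1.2) in the norm of the Gram matrix. These results and their affine invariant refinements [8], [20] require a simple solution.

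At a multiple solution, Newton's method is in general only linearly convergent [10]. Moreover, discretization splits the solution into a cluster, whose members may be complex and may converge much more slowly than $h^\alpha$. We show that a change of unknown removes both difficulties.

Call an operator *admissible* if it equals $A_0+A_1$, where $A_1$ is compact and the operators $P_hA_0|_{S_h}$ have uniformly bounded inverses for small $h>0$. Any coercive $A_0$ qualifies. Both $A_0$ and its adjoint are then bounded below, so admissible operators are Fredholm of index zero. This condition replaces the norm convergence $P_hF'P_h\to F'$ used in [1], which cannot hold for an invertible $F'$ in infinite dimensions. Our standard hypothesis is:

**(S.H.)** $F(u^*,t^*)=0$, the operator $F'(u^*,t^*)$ is admissible, and $u^*$ is isolated among the complex zeros of $F(\cdot,t^*)$.

Under (S.H.) the solution has a finite multiplicity $\mu$. Theorem 1 constructs a square system, for $\mu$ elements of $H$ and finitely many scalars, which has a simple solution. The corresponding solution of its Galerkin discretization describes the whole discrete cluster exactly. Theorem 2 is the resulting M.I.P., uniform for $t$ near $t^*$. Theorems 3 and 4 treat compact perturbations of the identity with arbitrary solution sets.

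Throughout, Newton's method is applied to lifted equations, which use the multiplicity structure of the solution. The starting data in Theorem 3 exist by compactness, and we do not bound the cost of finding them.

The closest earlier work is the following. Discretization errors at limit points and simple bifurcation points are analysed in [6]. Extended systems such as [16] locate a singular point by letting parameters vary. Deflation [14], [11] restores quadratic convergence at an exact multiple root, and [15] computes a multiple root of a nearby system. These methods look for one multiple point, which (1.2) usually does not have. Quadratic convergence to clusters is obtained in [9] for finite dimensional maps of corank one.

Unknown multiplication matrices are used in [11], where they are nilpotent. Here their eigenvalues are free to separate, so that the unknown is a point of the Hilbert scheme of $\mu$ points. Our models are Bairstow's factor iteration, Kressner's invariant pairs for nonlinear eigenvalue problems [13], and the iteration on several roots at once in [12]. The estimate for the mean of a cluster is a nonlinear counterpart of the theorem of Bramble and Osborn on eigenvalues [5]. We know of no earlier M.I.P. for arbitrary corank and multiplicity.

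We first record the theory of simple solutions (cf. [2], [6]) in the form needed.

**LEMMA 1.** Let $F(u^*,t^*)=0$, with $F'(u^*,t^*)$ admissible and invertible. For every sufficiently small $r>0$ there are $\tilde h,C>0$ and a complex neighbourhood $T^*$ of $t^*$ such that the following hold for $0\le h<\tilde h$ and $t\in T^*$.

(a) In the complex ball $\|u-u^*\|\le3r$, the derivatives $F_h'$ have uniformly bounded inverses, and (1.2) has exactly one solution $u_h(t)$. It lies within $r$ of $u^*$, is holomorphic in $t$, is real for real $t$, and satisfies
$$\|u_h(t)-u_0(t)\|\le C\|(I-P_h)u_0(t)\|.$$

(b) A Newton step for (1.2) from distance $e\le2r$ of $u_h(t)$ ends at distance at most $e^2/(4r)$. If $\|u^0-u^*\|\le r$, the Newton sequence $u_h^j$ starting at $P_hu^0$ satisfies $\|u_h^j-u_h(t)\|\le4r\,2^{-2^j}$.

(c) Put $\eta_h=\sup_j\|(I-P_h)u_0^j\|$ and $N_h(\varepsilon)=\min\{j:\|u_h^j-u_h(t)\|<\varepsilon\}$. Then $\eta_h\to0$ and $\sup_j\|u_h^j-u_0^j\|\le C\eta_h$. Moreover $|N_h(\varepsilon)-N_0(\varepsilon)|\le1$ for $\varepsilon>C\eta_h$.

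*Proof.* Let $A=F'(u^*,t^*)=A_0+A_1$ and $A_h=P_hA|_{S_h}$ for $h>0$. Suppose unit vectors $v_h\in S_h$ satisfy $A_hv_h\to0$ along a sequence $h\to0$. Their weak limit points lie in $\ker A=\{0\}$. Hence $A_1v_h\to0$ and $P_hA_0v_h\to0$, which is excluded. So $A$ and its compressions to $S_h$, for small $h$, have inverses bounded by some $\beta$.

Let $\gamma$ bound $F''$, and take $24\beta\gamma r\le1$. Choose $T^*$ so that $\|F'-A\|\le1/(2\beta)$ on the ball of radius $3r$. There $\|(F_h')^{-1}\|\le2\beta$, and the map
$$u\mapsto u-(P_hA|_{S_h})^{-1}F_h(u,t)$$
has Lipschitz constant $1/2$. For small $\tilde h$ and $T^*$ it preserves the ball of $S_h$ with centre $P_hu^*$ and radius $r/2$. Its fixed point is $u_h(t)$, and $\|v-u_h(t)\|\le2\beta\|F_h(v,t)\|$ on the larger ball. Taking $v=P_hu_0(t)$ gives (a).

Taylor's formula bounds the error after a Newton step by $\beta\gamma e^2$. Since $\|P_hu^0-u_h(t)\|\le2r$, this gives (b).

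The sequence $u_0^j$ is relatively compact, so $\eta_h\to0$. The map $\Psi(v)=F(v,t)+F'(v,t)(u_0^{j+1}-v)$ vanishes at $u_0^j$ and has Lipschitz constant $6\gamma r$ on the ball. Also
$$F_h'(u_h^j,t)(u_h^{j+1}-P_hu_0^{j+1})=P_hF'(u_h^j,t)(I-P_h)u_0^{j+1}-P_h\Psi(u_h^j).$$
Therefore $\|u_h^{j+1}-u_0^{j+1}\|\le\frac12\|u_h^j-u_0^j\|+C\eta_h$, which gives the uniform estimate. After enlarging $C$, the two error sequences differ by at most $\varepsilon/2$ when $\varepsilon>C\eta_h$. Each is at least halved by every step, so the counts differ by at most one. ∎

## 2. The lifted equation.

Let $(u^*,t^*)$ be a solution with admissible derivative, and put $m=\max\{1,\dim\ker F'(u^*,t^*)\}$. Choose bounded linear maps $\ell=(\ell_1,\dots,\ell_m):H\to\mathbb R^m$ and $E:\mathbb R^m\to H$ such that

$$M(u)=\begin{pmatrix}F'(u,t^*)&-E\\ \ell&0\end{pmatrix} \tag{2.1}$$

is invertible at $u^*$. Put $x^*=\ell u^*$. Lemma 1, on the spaces $S_h\times\mathbb R^m$ and with parameter $(x,t)$, gives the Lyapunov–Schmidt reduction

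$$F_h(v_{h,t}(x),t)=P_hE\,g_{h,t}(x),\qquad \ell v_{h,t}(x)=x. \tag{2.2}$$

Write $v=v_{0,t^*}$ and $g=g_{0,t^*}$. As $(h,t)\to(0,t^*)$, we have $(v_{h,t},g_{h,t})\to(v,g)$ uniformly on a complex neighbourhood of $x^*$. By the uniqueness in Lemma 1, the solutions of (1.2) near $u^*$ are the points $v_{h,t}(x)$ with $g_{h,t}(x)=0$.

Now assume (S.H.), so that $x^*$ is an isolated zero of $g$. We use these facts from [3, §5]. At an isolated zero $z$ of a holomorphic map $g$ from $\mathbb C^m$ to $\mathbb C^m$, the algebra $\mathcal O_z/(g)$ of germs modulo the components of $g$ has a finite dimension $\mu$, the multiplicity. Every germ vanishing to order $\mu$ lies in $(g)$. The multiplicity equals the local degree of $g$.

Multiplicities of solutions of (1.1) and (1.2) are those of the reduced maps. Let $\mu$ be that of $u^*$. Choose monomials $p_1=1,p_2,\dots,p_\mu$ in $x$ which form a basis of $\mathcal O_{x^*}/(g)$, and let $V$ be their span.

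Let $\Delta$ be the open polydisc with centre $x^*$ and radius $\rho$. For a complex Hilbert space $Y$, let $\mathcal A(Y)$ be the space of bounded holomorphic maps $\Delta\to Y$, with the supremum norm. The next lemma is a form of Weierstrass division.

**LEMMA 2.** Let $\rho$ be small and let $\tilde g\in\mathcal A(\mathbb C^m)$ be sufficiently close to $g$. Then $\tilde g$ has $\mu$ zeros in $\Delta$, counted with multiplicity, and they satisfy $|z-x^*|_\infty<\rho/4$. The natural map

$$V\to\bigoplus_{\tilde g(z)=0}\mathcal O_z/(\tilde g) \tag{2.3}$$

is an isomorphism over $\mathbb C$. Every $\phi\in\mathcal A(Y)$ can be written

$$\phi=\sum_i\tilde g_iq_i+\tilde R\phi,\qquad q_i\in\mathcal A(Y),\quad \tilde R\phi\in Y\otimes V. \tag{2.4}$$

The remainder $\tilde R\phi$ is unique, and is continuous under locally uniform convergence of $\phi$. If $R$ is the remainder operator of $g$, then $\|\tilde R-R\|\le C\|\tilde g-g\|$.

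*Proof.* Take $\rho$ such that $x^*$ is the only zero of $g$ in $\bar\Delta$. For $\tilde g$ close to $g$, its zeros form a compact analytic subset of the polydisc of radius $\rho/4$, hence a finite set. Invariance of the degree gives their number.

Taylor's formula, applied in one variable after another, gives
$$\phi=\sum_{0\le\kappa_1,\dots,\kappa_m<\mu}\phi_\kappa(x-x^*)^\kappa+\sum_i(x_i-x_i^*)^\mu\psi_i,$$
where $\phi_\kappa\in Y$ and $\psi_i\in\mathcal A(Y)$ are bounded linear functions of $\phi$. Each of the finitely many scalar monomials here is, as a germ, of the form $\sum g_ic_i+p$ with $p\in V$. For $(x_i-x_i^*)^\mu$ we have $p=0$. Take $\rho$ so small that all the $c_i$ belong to $\mathcal A(\mathbb C)$. We obtain operators $Q_i$ and $R$, bounded independently of $Y$, with $\phi=\sum g_iQ_i\phi+R\phi$.

For $\tilde g$ close to $g$, the operator $D=I+\sum(\tilde g_i-g_i)Q_i$ is invertible, and $D=\sum\tilde g_iQ_i+R$. This gives (2.4) and the estimate, with $\tilde R=RD^{-1}$.

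Polynomials can have arbitrary jets at finitely many points, so (2.4) shows that (2.3) is onto. Both sides have dimension $\mu$, so it is an isomorphism. Hence the remainder is unique and is determined by finitely many derivatives of $\phi$ at the zeros. For vector valued $\phi$, apply linear functionals. ∎

By uniqueness, real data have real remainders. Define
$$w^*=Rv\in H\otimes V,\qquad X_i^*p=R(x_ip)\quad(p\in V),\qquad U^*=(w^*,X^*).$$
These do not depend on $\rho$. We have $w^*(x^*)=u^*$, and the operators $X_i^*-x_i^*$ commute and are nilpotent. We reduce $\rho$ so that $v$ and $w^*$ map $\bar\Delta$ into an open complex ball on which $F,F',F''$ and $M^{-1}$ are bounded, for $t$ near $t^*$.

Let $X=(X_1,\dots,X_m)$ be operators on $V$ close to $X^*$, *not necessarily commuting*. For $\phi\in\mathcal A(Y)$ put

$$\phi[X]=\frac1{(2\pi \mathrm i)^m}\int_\Gamma\phi(\zeta)\otimes(\zeta_1-X_1)^{-1}\cdots(\zeta_m-X_m)^{-1}1\;d\zeta\ \in Y\otimes V, \tag{2.5}$$

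where $\Gamma$ is the torus $|\zeta_i-x_i^*|=\rho/2$. Thus $x^\kappa[X]=X_1^{\kappa_1}\cdots X_m^{\kappa_m}1$. The value does not depend on the precise position of $\Gamma$, so $x^*$ need not be known.

The new unknown is $U=(w,X)$, where $w=\sum_\nu w_\nu p_\nu$ is a polynomial with coefficients in $H$. It lies in $\mathcal H=H^\mu\times\mathbb R^{m\mu^2}$, and the Galerkin spaces are $\mathcal S_h=S_h^\mu\times\mathbb R^{m\mu^2}$. The equations are

$$\Phi(U,t):=F(w(\cdot),t)[X]=0, \tag{2.6}$$

$$X_iX_j=X_jX_i,\qquad p_\nu[X]=p_\nu, \tag{2.7}$$

$$X_i1=\ell_iw. \tag{2.8}$$

They are holomorphic near $(U^*,t^*)$ and real for real arguments. Equation (2.6) takes values in $H^\mu$, while (2.7) and (2.8) are finitely many scalar polynomial equations.

**THEOREM 1.** (Lifting.) Assume (S.H.). One can select $m\mu^2$ of the scalar equations (2.7), (2.8) which, together with (2.6), form an equation $\mathcal F(U,t)=0$ in $\mathcal H$ with the following properties.

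(a) $\mathcal F(U^*,t^*)=0$, and $\mathcal F'(U^*,t^*)$ is invertible and admissible for the spaces $\mathcal S_h$.

(b) For $(h,t)$ near $(0,t^*)$, let $U_h(t)=(w_h,X_h)$ be the Galerkin solution of $\mathcal F=0$ given by Lemma 1. It satisfies all of (2.7) and (2.8). In a fixed complex ball $B^*$ about $u^*$, equation (1.2) has exactly $\mu$ solutions, counted with multiplicity. They are the points $w_h(z)$, where $z$ runs through the $\mu$ joint eigenvalues of $X_h$.

*Proof. Step 1: the discrete cluster solves the discrete lifted equations.* Apply Lemma 2 to $\tilde g=g_{h,t}$, and put
$$\tilde w=\tilde Rv_{h,t},\qquad \tilde X_ip=\tilde R(x_ip).$$
Then $\tilde U=(\tilde w,\tilde X)\in\mathcal S_h$, and $\tilde U\to U^*$ as $(h,t)\to(0,t^*)$.

Under (2.3), $\tilde X_i$ is multiplication by $x_i$. So these operators commute, and their joint eigenvalues are the zeros $z$ of $\tilde g$, with multiplicities. At these points $\tilde w(z)=v_{h,t}(z)$. These values tend to $u^*$, so they are exactly the solutions of (1.2) in a small fixed ball $B^*$.

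We have $\phi[\tilde X]=\tilde R\phi$, first for polynomials and then, by Taylor expansion, for all $\phi$. This gives (2.7), and $\ell_i\tilde w=\tilde Rx_i$ gives (2.8). Finally $\tilde w\equiv v_{h,t}$ modulo $\tilde g$, so the integral mean value formula gives
$$P_hF(\tilde w,t)\equiv P_hF(v_{h,t},t)=P_hE\tilde g\equiv0 .$$
Thus $P_h\Phi(\tilde U,t)=0$. Once (a) is proved, uniqueness gives $U_h(t)=\tilde U$, which is (b).

*Step 2: a formula for the derivative.* Fix $t=t^*$ and omit it. Let $\dot X$ satisfy the linearization of (2.7) at $X^*$. Put $X^\tau=X^*+\tau\dot X$ and
$$\delta\phi=\frac{d}{d\tau}\phi[X^\tau]\Big|_{\tau=0}.$$
Modulo $\tau^2$, the $X_i^\tau$ commute and $p[X^\tau]=p$ for $p\in V$. Hence

$$\delta p=0,\qquad \delta(x_ip)=\dot X_ip\qquad(p\in V). \tag{2.9}$$

For polynomials $\phi,\psi$ we likewise have, modulo $\tau^2$,
$$(\phi\psi)[X^\tau]=\phi(X^\tau)(R\psi+\tau\delta\psi)=\big(\phi\,(R\psi+\tau\delta\psi)\big)[X^\tau].$$
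Therefore $\delta(\phi\psi)=\delta(\phi\,R\psi)+R(\phi\,\delta\psi)$. By continuity this holds for $\phi\in\mathcal A(Y)$ and $\psi\in\mathcal A(\mathbb C)$. With $a_i=\delta g_i\in V$, we obtain

$$\delta(g_i\phi)=R(a_i\phi),\qquad \delta(g_ig_j\phi)=0. \tag{2.10}$$

Write $v=w^*+\sum g_iq_i$. Then $\delta v=R(\sum a_iq_i)$. Taylor's formula gives
$$Eg=F(v)=F(w^*)+\sum_ig_iF'(w^*)q_i+\sum_{i,j}g_ig_j\chi_{ij},\qquad\chi_{ij}\in\mathcal A(H).$$
Applying $\delta$, we get $Ea=\delta(F(w^*))+R(F'(w^*)\,\delta v)$. On the other hand,
$$\Phi'(U^*)(\dot w,\dot X)=R(F'(w^*)\dot w)+\delta(F(w^*)),$$
and $\ell_i\delta v=\delta x_i=\dot X_i1$. With $\xi=\delta v-\dot w$, these relations combine into

$$R\big(M(w^*)(\xi,a)\big)=\Big(-\Phi'(U^*)(\dot w,\dot X),\ (\dot X_i1-\ell_i\dot w)_i\Big). \tag{2.11}$$

The left side is an invertible linear function of $(\xi,a)\in(H\times\mathbb R^m)\otimes V$. Its inverse is $b\mapsto R(M(w^*)^{-1}b)$.

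*Step 3: the full linearized system has only the zero solution.* Let $(\dot w,\dot X)$ solve the linearization of (2.6)–(2.8). By (2.11), $\xi=0$ and $a=0$. By (2.4), (2.9) and (2.10), $\delta$ vanishes identically. Hence $\dot X=0$ by (2.9), and $\dot w=\delta v-\xi=0$.

*Step 4: $\Phi'(U^*)$ is onto.* Given $a\in V^m$, consider the multiplication operators $\tilde X(\tau)$ of $\tilde g=g-\tau a$. They satisfy (2.7), and they are analytic in $\tau$ because $\tilde R=RD^{-1}$. Moreover
$$g_i[\tilde X(\tau)]=\tilde Rg_i=\tau a_i.$$
So their derivative $\dot X$ at $\tau=0$ is allowed in Step 2 and has $\delta g=a$. The choice of $\dot w$ makes $\xi$ arbitrary. Now (2.11) gives surjectivity.

*Step 5: admissibility and selection.* Expand $F'(w^*(x))=\sum T_\kappa(x-x^*)^\kappa$, where $T_0=F'(u^*)$. Then
$$\partial_w\Phi(U^*)=\sum_\kappa T_\kappa\otimes(X^*-x^*)^\kappa .$$
In a basis of $V$ in which all $X_i^*-x_i^*$ are strictly triangular, this operator is block triangular with diagonal blocks $F'(u^*)=A_0+A_1$. Replacing these blocks by $A_0$ is a compact change. The compressions of the resulting operator to $S_h^\mu$ are block triangular and have uniformly bounded inverses. So $\partial_w\Phi(U^*)$ is admissible, and has index zero.

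By Step 4, $\ker\Phi'(U^*)$ therefore has dimension $m\mu^2$. By Step 3, the differentials of the scalar equations (2.7), (2.8) span the dual of this kernel. Select $m\mu^2$ of them which form a basis. Then $\mathcal F'(U^*)$ is invertible. It is admissible because it differs from $\operatorname{diag}(\partial_w\Phi(U^*),I)$ by an operator of finite rank. ∎

For $m=1$ one takes $p_\nu=x^{\nu-1}$, and no selection is needed. The system then says that $F(w(x),t)\equiv0$ and $\ell w(x)\equiv x$ modulo an unknown monic polynomial of degree $\mu$. For $\mu=1$, equation (2.6) is (1.1).

## 3. M.I.P. for h-approximations and their matrix representations.

Let $U_h^j=(w_h^j,X_h^j)$ be the Newton sequence for the Galerkin discretization of $\mathcal F(\cdot,t)=0$, started at $(P_hw^0,X^0)$. Put
$$\eta_h=\sup_j\|(I-P_h)w_0^j\|,\qquad N_h(\varepsilon)=\min\{j:\|U_h^j-U_h(t)\|<\varepsilon\},$$
$$\bar u(U)=\frac1\mu\sum_\nu \operatorname{tr}\big(p_\nu(X)\big)\,w_\nu ,$$
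with matrix products ordered as in (2.5).

**THEOREM 2.** (M.I.P. at a multiple solution.) Assume (S.H.). There are $r,\tilde h,C>0$ such that, for real $U^0=(w^0,X^0)$ within $r$ of $U^*$, real $t$ in a fixed neighbourhood of $t^*$, and $0\le h<\tilde h$,

$$\|U_h^j-U_h(t)\|\le4r\,2^{-2^j}, \tag{3.1}$$

$$\sup_j\|U_h^j-U_0^j\|\le C\eta_h,\qquad \eta_h\to0\quad(h\to0), \tag{3.2}$$

$$|N_h(\varepsilon)-N_0(\varepsilon)|\le1\qquad\text{for }\varepsilon>C\eta_h. \tag{3.3}$$

The mean of the $\mu$ solutions of (1.2) in $B^*$ is the real element $\bar u(U_h(t))$. For $t=t^*$,

$$\|\bar u(U_h^j)-u^*\|\le C\big(2^{-2^j}+\|(I-P_h)w^*\|\big). \tag{3.4}$$

Suppose also that (1.3) holds, that $w^0\in W^\mu$, and that $F=I+K$ with $K$ bounded and holomorphic into $W$ near $(u^*,t^*)$. Then $r$ can be chosen so that $\eta_h$ and $\|(I-P_h)w^*\|$ are $O(h^\alpha)$.

*Proof.* Theorem 1(a) and Lemma 1 give (3.1)–(3.3). By Theorem 1(b), $\operatorname{tr}p_\nu(X_h)=\sum_zp_\nu(z)$, which identifies the mean. The map $\bar u$ is polynomial and $\bar u(U^*)=u^*$. So (3.4) follows from (3.1) and Lemma 1(a).

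For the last assertion write $\Phi=\Theta(X)w+\mathcal K(U,t)$, where $\Theta(X)w=w[X]$. Here $\Theta(X)$ acts on $H^\mu$ as a scalar matrix, and $\Theta(X^*)=I$. Shrinking $\Gamma$ if necessary, we see that $\mathcal K$ is bounded and holomorphic into $W^\mu$ near $(U^*,t^*)$. Thus $w^*=-\mathcal K(U^*,t^*)\in W^\mu$. For $h=0$, dropping this index, the Newton equation contains
$$\Theta(X^j)w^{j+1}=-\Theta'(X^j)(X^{j+1}-X^j)\,w^j-\mathcal K(U^j,t)-\mathcal K'(U^j,t)(U^{j+1}-U^j).$$
Hence $\|w^{j+1}\|_W\le Cr\|w^j\|_W+C$, with $C$ independent of small $r$. For $Cr\le1/2$ the sequence is bounded in $W^\mu$, and (1.3) applies. ∎

**REMARK 1.** (Starting points.) An ordinary starting point $u^0$ gives a lifted one by linear algebra. Let $(v^0,g^0)$ be the reduction of $F(\cdot,t)-F(u^0,t)$ at $x^0=\ell u^0$. Its jet of order $\mu-1$ is found by solving linear systems with one bordered Jacobian.

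At $(u^0,t)=(u^*,t^*)$, the jets of the $p_\nu$ and of suitable products $(x-x^0)^\kappa g_i^0$ form a basis of the scalar jets, and the projection onto $V$ along these products is $R$. They remain a basis nearby. Projecting $v^0$ and the $x_ip_\nu$ defines $U^0$ as an analytic function of $(u^0,t)$, and so
$$\|U^0-U^*\|\le C(\|u^0-u^*\|+|t-t^*|).$$

**REMARK 2.** (Matrix representations.) Let $G_h$ be the Gram matrix of a basis of $S_h$. The Gram matrix of $\mathcal S_h$ is $\operatorname{diag}(G_h,\dots,G_h,I)$. As in [1], passing to coordinates is an isometry for the norm it induces, so (3.1) and (3.3) hold in that norm. By Lemma 1(a), the lifted Jacobians, preconditioned by its Cholesky factors, have condition numbers bounded independently of $h$ and $t$.

Apart from $m\mu^2$ bordering rows and columns, a lifted Jacobian consists of $\mu^2$ blocks with the sparsity of the ordinary Galerkin matrix. By the residue theorem, one step uses only derivatives of $F_h$ of order at most $(m+1)\mu$, at no more than $\mu^m$ complex points.

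The individual discrete solutions can be recovered from an inexact $U$.

**LEMMA 3.** In the setting of Theorem 2 there are $C_1,C_2$, independent of $h$ and $t$, with the following property. Let $U=(w,X)\in\mathcal S_h$ be real, with $\|U-U_h(t)\|\le\theta\le2r$. Let $Q(U,\theta)$ be the set of real $x$ such that
$$|x-x^*|_\infty\le\rho/4,\qquad |(X_ip_\nu)(x)-x_ip_\nu(x)|\le C_1\theta\quad\text{for all }i,\nu.$$

(a) Every real solution of (1.2) in $B^*$ lies within $C_2\theta$ of $w(x)$ for some $x\in Q(U,\theta)$.

(b) For every $x\in Q(U,\theta)$ we have $\|F_h(w(x),t)\|\le C_2\theta$, and $w(x)$ lies within $C_2\theta^{1/\mu}$ of a complex solution of (1.2).

*Proof.* For a real solution $u$ put $x=\ell u$. Then $g_{h,t}(x)=0$, so $(X_{h,i}p)(x)=x_ip(x)$ for $p\in V$, and $w_h(x)=u$. This gives (a) for a suitable $C_1$.

Now let $x\in Q(U,\theta)$, and let $e_x$ be evaluation at $x$ on $V$. Since $e_x(X_i-x_i)=O(\theta)$, we have on $\Gamma$
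$$e_x(\zeta_i-X_i)^{-1}=(\zeta_i-x_i)^{-1}e_x+O(\theta).$$
By (2.5) and Cauchy's formula, $e_xP_h\Phi(U,t)=F_h(w(x),t)+O(\theta)$. The left side is $O(\theta)$, which bounds the residual.

Triangularize the $X_{h,i}$ simultaneously, with joint eigenvalues $z^1,\dots,z^\mu$. For any indices $i_1,\dots,i_\mu$ we have $\prod_\nu(X_{h,i_\nu}-z^\nu_{i_\nu})=0$. Apply this to $1$, then apply $e_x$, and maximize over the indices. The result is $\prod_\nu|x-z^\nu|_\infty\le C\theta$. So $x$ is within $C\theta^{1/\mu}$ of some $z^\nu$, and $w_h(z^\nu)$ solves (1.2). ∎

## 4. The global count for arbitrary solution sets.

We replace (S.H.) by a hypothesis which says nothing about the solutions.

**(G.H.)** $F=I+K$ is real analytic on an open set containing $\Omega\times T$, where $\Omega\subset H$ is closed and bounded and $T\subset\mathbb R^k$ is compact. The set $K(\Omega\times T)$ is relatively compact, and $K'$ is compact at each point of $\Omega\times T$.

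The set $Z$ of solutions of (1.1) in $\Omega\times T$ is then compact. At $(u^*,t^*)\in Z$, let $d_*$ be the complex dimension of the zero set of $F(\cdot,t^*)$, that is, of $g^{-1}(0)$ at $x^*$. Let $d$ be the largest $d_*$, with $d=0$ if $Z$ is empty. It is finite because $\dim\ker F'$ is bounded on $Z$.

Call $Y\subset S_h$ an *$\varepsilon$-resolution* of (1.2) if $\|F_h(\cdot,t)\|\le\varepsilon$ on $Y$ and every solution of (1.2) in $\Omega$ lies within $\varepsilon$ of a point of $Y$.

**THEOREM 3.** (Global mesh independent bound.) Assume (G.H.). There are $\tilde h,C>0$ and finitely many lifted equations and starting points, independent of $h,t,\varepsilon$, with the following property. For $0<h<\tilde h$, $t\in T$ and $0<\varepsilon<1/16$, a deterministic procedure computes an $\varepsilon$-resolution $Y$ by at most

$$C\log\log(1/\varepsilon)\quad\text{if }d=0,\qquad\qquad C\log^d(1/\varepsilon)\quad\text{if }d\ge1 \tag{4.1}$$

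Newton steps for the Galerkin discretizations of these equations.

The set $Y$ is given as a union of at most $C$ polynomial images of sets defined by at most $C$ polynomial inequalities in at most $C$ real variables. All degrees are at most $C\log(1/\varepsilon)$. If $d=0$, the degrees are at most $C$, and each point of $Y$ is also within $\varepsilon$ of a complex solution of (1.2).

*Proof. Step 1: slicing.* We use slices and slack variables, as in [17], and two facts from [7]. First, an analytic germ of dimension $n$ in $\mathbb C^m$ is met only at its base point by a nonempty Zariski open set of affine subspaces of codimension $n$ through that point. Second, a holomorphic map germ on $\mathbb C^n$ with an isolated zero has as its image an analytic germ of dimension $n$. Real subspaces are Zariski dense, so the subspaces below can be taken real.

Fix $(u^*,t^*)\in Z$. Choose a surjection $\Lambda_1:\mathbb R^m\to\mathbb R^{d_*}$ such that $x^*$ is an isolated complex zero of $g$ on $x^*+\ker\Lambda_1$. The image of this restriction has dimension $m-d_*$. Choose an injection $\Lambda_2:\mathbb R^{d_*}\to\mathbb R^m$ whose complexified range meets that image germ only at $0$. Consider

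$$F(u,t)-E\Lambda_2\lambda=0,\qquad \Lambda_1\ell u-y=0, \tag{4.2}$$

with unknown $(u,\lambda)\in H\times\mathbb R^{d_*}$ and parameter $(t,y)$. Put $y^*=\Lambda_1x^*$.

At $(t^*,y^*)$, a complex solution near $(u^*,0)$ has $u=v(x)$, with $x\in x^*+\ker\Lambda_1$ and $g(x)=\Lambda_2\lambda$. Hence $\lambda=0$ and $x=x^*$. So (4.2) satisfies (S.H.) for the spaces $S_h\times\mathbb R^{d_*}$.

Lift (4.2) by Theorem 1. For some $\sigma>0$, its Galerkin solutions $U_h(t,y)$ are holomorphic and uniformly bounded on the complex polydisc $|y-y^*|_\infty\le4\sigma$, for small $h$ and $t$ near $t^*$. Fix any real starting point within $r$ of the lifted solution.

*Step 2: Newton steps and interpolation.* Let $J$ be the real cube $|y-y^*|_\infty\le\sigma$, which is a point if $d_*=0$. On $J$, the Taylor polynomial of $U_h(t,\cdot)$ of total degree less than $n$ has error at most $C4^{-n}$. Interpolation at the $n^{d_*}$ tensor Chebyshev nodes has Lebesgue constant at most $n^{d_*}$. Hence nodal errors of at most $(4r)^{-3}4^{-n}$ give an interpolant $\tilde U_n$ with

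$$\sup_{y\in J}\|\tilde U_n(y)-U_h(t,y)\|\le Cn^{d_*}4^{-n}\le2^{-n}\le2r\qquad(n\ge n_0), \tag{4.3}$$

where $n_0$ is independent of $h$ and $t$.

For $n=n_0$, this nodal accuracy is reached by a fixed number of Newton steps from the starting point. For $n=2n_0,4n_0,\dots$, perform two Newton steps at each node, starting from $\tilde U_{n/2}$. By Lemma 1(b) the nodal errors are at most $(4r)^{-3}(2^{-n/2})^4$, as required.

Put $\theta=c\varepsilon^\mu$, where $\mu$ is the multiplicity for (4.2) and $c>0$ is a small constant. Stop at the first $n$ with $2^{-n}\le\theta$. The number of steps is at most $C+2\sum n^{d_*}$, summed over a doubling sequence of integers $n\le C\log(1/\varepsilon)$. This is bounded as in (4.1).

*Step 3: the output.* Write the polynomial part of $\tilde U_n(y)$ as $(\tilde u(x,y),\tilde\lambda(x,y))$, and put
$$Y^*=\{\tilde u(x,y):\ y\in J,\ x\in Q(\tilde U_n(y),\theta),\ |\tilde\lambda(x,y)|\le C_2\theta\}.$$
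By Lemma 3(b) for (4.2), $\|F_h(\cdot,t)\|\le C\theta\le\varepsilon$ on $Y^*$. If $d_*=0$, the same lemma places each point of $Y^*$ within $\varepsilon$ of a complex solution.

Let $u$ be a real solution of (1.2), with $(u,t)$ in a small fixed neighbourhood $O^*$ of $(u^*,t^*)$. Then $(u,0)$ solves the discretization of (4.2) for $y=\Lambda_1\ell u\in J$. By Lemma 3(a), $u$ is within $C_2\theta\le\varepsilon$ of a point of $Y^*$.

Finitely many of the $O^*$ cover $Z$. For small $h$ they also contain all discrete solutions in $\Omega\times T$. Indeed, these satisfy $u=-P_hK(u,t)$, so any sequence of them with $h\to0$ has a subsequence converging to a point of $Z$. The union of the corresponding sets $Y^*$ is the required $Y$. ∎

Deciding whether $Y$ is empty, and finding parameters $(x,y)$ of one of its points, needs no further use of $F$. For a fixed number of variables and inequalities, this takes a number of arithmetic operations polynomial in the degree [4, Ch. 13].

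We now show that the dependence on $d$ cannot be avoided. An *algorithm of order $s$* knows $F$, $\varepsilon$ and $\dim S_h$, and works in the coordinates of an orthonormal basis of $S_h$. It learns about the discretization only through adaptively chosen questions of two kinds:

- the value and all derivatives up to order $s$ of $F_h$ at a real or complex point;
- the coordinates of $P_hf$, for any $f\in H$.

All other computation is free. By Remark 2, the procedure of Theorem 3 is of this kind, with boundedly many questions per Newton step. The proof below is an adversary argument in the manner of [19].

**THEOREM 4.** (Sharpness.) For each $d\ge1$ there is a problem without parameter which satisfies (G.H.), has solution dimension $d$, and has the following property. For every deterministic algorithm of order $s$ there are increasing Galerkin spaces with dense union, and tolerances $\varepsilon_n\to0$, such that on each of these spaces the algorithm either fails to return an $\varepsilon_n$-resolution or asks at least $c\log^d(1/\varepsilon_n)$ questions. Here $c=c(d,s)>0$.

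*Proof.* Let $H=\mathbb R^d\oplus H_1$, where $H_1$ has an orthonormal basis consisting of vectors $a_i$ ($i\ge1$) and $b_\kappa$ ($\kappa\in\mathbb N_0^d$). With $q=25^{-d}$, put
$$z^*=\sum_iq^ia_i,\qquad \psi(x)=z^*+\sum_\kappa x^\kappa b_\kappa\quad(|x|_\infty<1),$$
$$F(x,z)=\big(\langle z-z^*,\psi(x)\rangle e_1,\ z-z^*\big),\qquad \Omega=\{|x|_\infty\le\tfrac12,\ \|z\|\le1\}.$$
The pairing is extended bilinearly to complex arguments. The range of $F-I$ is finite dimensional, so (G.H.) holds. The zero set $\{z=z^*\}$ has dimension $d$.

Let $n$ be a power of two. Let $\omega=\sum\omega_\kappa b_\kappa$ be a real unit vector supported on the $n^d$ indices $\kappa\in[n,2n)^d$, and put $p_\omega(x)=\sum\omega_\kappa x^\kappa$. Define $S_{n,\omega}$ by the orthonormal basis formed by that of $\mathbb R^d$ and
$$a_1,\dots,a_n,\qquad b_\kappa\ \ (\kappa\in[0,n)^d),\qquad (a_{n+1}+\omega)/\sqrt2.$$
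Whatever $\omega$ is chosen for each $n$, these spaces increase and have dense union.

Put $\zeta=q^{n+1}$. The second Galerkin equation says that $z$ is the projection of $z^*$, namely $\sum_{i\le n}q^ia_i+\zeta(a_{n+1}+\omega)/2$. The first then becomes

$$\tfrac12\zeta\,\big(p_\omega(x)-c_q\zeta\big)=0,\qquad c_q=\frac{1+q^2}{1-q^2}\in(1,2). \tag{4.4}$$

By Bernstein's inequality, a polynomial of degree $D$ bounded by $1$ on $[-\frac12,\frac12]$ is bounded by $(2+\sqrt5)^D\le5^D$ on the unit circle. Apply this in each variable. Since $p_\omega$ has mean square $1$ on the unit torus,
$$\max_{|x|_\infty\le1/2}|p_\omega(x)|\ge q^n>c_q\zeta,$$
the maximum being over real $x$. Also $p_\omega(0)=0$. So for at least one of $\pm\omega$, the Galerkin equation has a solution in $\Omega$.

In coordinates, the discrete operator depends on $\omega$ only through the term $\tau p_\omega(x)/\sqrt2$, where $\tau$ is the last coordinate. Answer every question by formally putting $\omega=0$. The answer is correct for a true $\omega$ if the $s$-jet of $p_\omega$ vanishes at the point asked or, for a question of the second kind, if $\langle f,\omega\rangle=0$. Each answer thus imposes at most $b=2\binom{s+d}{d}$ homogeneous real linear conditions.

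Let $N$ be the largest integer with $bN<n^d$. Some unit vector $\omega$ is consistent with the first $N$ answers, and so is $-\omega$. Put
$$C_0=1+\max_{|x|_\infty\le3/4}\|\psi(x)\|,\qquad \varepsilon_n=\zeta^2/(2C_0).$$

Suppose the algorithm stops within $N$ questions and is correct for both signs. It returns the same set of coordinate vectors for both. As one sign has a solution in $\Omega$, this set contains a point with $|x|_\infty\le3/4$. Its residual is at most $\varepsilon_n$ for both signs, so
$$\tfrac12\zeta\,|\pm p_\omega(x)-c_q\zeta|\le C_0\varepsilon_n .$$
Adding the two inequalities gives $c_q\zeta^2\le\zeta^2$, which is false.

Hence, for one of the signs, the algorithm fails or asks at least $N+1\ge n^d/b$ questions. Finally, $\log(1/\varepsilon_n)\le C(d)\,n$. ∎

## 5. Examples on $H_0^1$.

Consider the following case of the boundary value problem of [1]:

$$\frac{d^2u}{ds^2}=f_0(s,u,t)+f_1(s,u,t)\frac{du}{ds},\qquad u(0)=u(1)=0. \tag{5.1}$$

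The $f_i$ are jointly continuous, real for real arguments, and holomorphic in $(u,t)$ on a complex neighbourhood of $\mathbb R\times T$. Take $H=H_0^1(0,1)$, with inner product $\int u_sv_s$. Then $F=I+K$, where $K$ is locally bounded and holomorphic into $W=H^2\cap H_0^1$. For $t\in T$ it maps bounded real sets to bounded sets of $W$. So (G.H.) holds for every closed bounded $\Omega$. Piecewise linear elements satisfy (1.3) with $\alpha=1$.

**COROLLARY.** If the real solutions of (5.1) with $t\in T$ are bounded in $H_0^1$, then each satisfies (S.H.) with $m=1$. Hence Theorem 2 applies at every solution, and Theorem 3 holds with $d=0$, uniformly through all bifurcation points in $T$.

*Proof.* Uniqueness for the linearized initial value problem gives $\dim\ker F'\le1$, so $g$ is a function of one variable. If a solution is not isolated among the complex ones, then $g\equiv0$, and it lies inside an arc of real solutions.

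For fixed $t$, the set $Z'$ of such solutions is therefore the set of accumulation points of the compact set of real solutions. So $Z'$ is compact and is a union of open arcs. The map $u\mapsto u_s(0)$ is injective on solutions, and it is continuous because $u=-K(u,t)$. The image of $Z'$ is thus compact and open in $\mathbb R$, hence empty. ∎

For a concrete case, take $\mu\ge2$, $u^*=s(1-s)$, and the equation

$$-e_{ss}-\pi^2e+e^\mu=0,\qquad e=u-u^*\in H_0^1. \tag{5.2}$$

The kernel at $u^*$ is spanned by $\varphi=\sin\pi s$. Pairing (2.2) with $\varphi$ shows that $g$ is a nonzero multiple of $\int(v-u^*)^\mu\varphi$. Since $\int\varphi^{\mu+1}>0$, (S.H.) holds and the multiplicity is $\mu$.

On a uniform mesh, $P_h$ is nodal interpolation, and $\varphi_h=P_h\varphi$ is a discrete eigenfunction with eigenvalue $\lambda_h=\pi^2+O(h^2)$. Also $\int(u^*-P_hu^*)\varphi_h=\frac{h^2}6\int\varphi_h$. Let $e$ be the error of any of the $\mu$ discrete solutions near $u^*$. Testing with $\varphi_h$ gives
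$$\int e^\mu\varphi_h=-\frac{\lambda_hh^2}6\int\varphi_h-(\lambda_h-\pi^2)\int e\,\varphi_h=-\Big(\frac\pi3+o(1)\Big)h^2 .$$
So each of them has error at least $ch^{2/\mu}$, and for even $\mu$ none is real. Nevertheless, by (3.4), $\log_2\log_2(1/h)+O(1)$ real Newton steps for the lifted equation, on the same mesh, give $u^*$ with error $O(h)$ in $H_0^1$.

Finally, let $H$ be the space of divergence free $H_0^1$ vector fields on a bounded domain in two or three dimensions, and put
$$\langle K(u,t),v\rangle=t\int(u\cdot\nabla)u\cdot v-\langle f,v\rangle,\qquad 0\le t\le t_{\max}.$$
This is the stationary Navier–Stokes problem. The map $K$ is polynomial and compact. Every Galerkin equation with $S_h\subset H$ has a real solution, and all real solutions satisfy $\|u\|\le\|f\|$ [18, Ch. II]. Taking this ball for $\Omega$, Theorem 3 applies to every force and every bounded range of Reynolds numbers, with no uniqueness or nonsingularity assumption. We do not determine $d$ for this problem.
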